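# Sample-Efficient RL with Rich Observations via Two-Sample Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

In RL with rich observations, a few hidden states generate observations from an arbitrarily large space. We determine, up to polynomial factors, which observation processes permit sample-efficient learning under arbitrary latent dynamics. Given a family of possible emission systems, let $N$ be the number of samples needed to decide whether two streams of observations come from the same mixture of hidden states or from mixtures with disjoint supports. We show that the values of all policies in any finite class $\Pi$ of history-dependent policies can be estimated from a number of episodes polynomial in $N$, $\log|\Pi|$ and the usual problem parameters. Conversely, with $K$ actions and horizon $H$, every learner needs on the order of $\min\{N/H^2,K^H\}$ episodes. The upper bound requires no block structure, separability or reachability, and no realizable decoder, value function or model. For example, it is enough that some decoder in a given class is correct 51% of the time on each state.

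## 1 Introduction

What must an agent know about its observations in order to explore efficiently? Du et al. (2019) gave an influential sufficient condition. In their block MDP, each observation determines the latent state, and the learner holds a function class containing the exact decoder. Their algorithm also relies on separability and reachability of the latent dynamics.

These last two conditions are unnecessary (Jiang et al., 2017; Misra et al., 2020; Mhammedi et al., 2023). The assumptions on observations have been harder to remove. Guarantees for block MDPs tolerate only an inverse-polynomial decoding error. When emissions overlap, good policies need memory, and the known polynomial bounds require a small observation space or a realizable generative model of the observations (Jin et al., 2020; Liu et al., 2022, 2023; Chen et al., 2023). Some assumption is unavoidable: a learner with nothing but a policy class needs exponentially many episodes (Sekhari et al., 2021; Jia et al., 2023; Krishnamurthy et al., 2025).

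This paper locates the boundary. The learner does not have to decode, predict or generate observations. It only has to notice when two batches of them come from different sets of states. We show that this ability is:

*Sufficient:* If the two-sample problem can be solved with $N$ samples, then every policy in an arbitrary finite class $\Pi$ can be evaluated, and hence the best one found, with a number of episodes polynomial in $N$ and $\log|\Pi|$. Policies may depend on the whole history.

*Necessary:* For every family of emission systems, hardness of the two-sample problem implies hardness of RL, even when $\Pi$ contains an optimal policy.

The upper bound comes from a more general theorem about controlled processes of low rank. The main obstacle is that there is no class of value functions or models to search over. We build one from the learner's own observations and check its members on artificial histories spliced from different episodes. When a member makes a wrong prediction, a spectral argument turns its residual into a new check. The rank bounds how often this can happen, whatever memory the policies use.

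Our results concern sample complexity. Unlike the algorithm of Du et al., ours is not computationally efficient, and the degree of our polynomial is large.

## 2 Setting and Task Definition

We write $[n]=\{1,\dots,n\}$, and $\Delta(S)$ for the distributions on $S$. Observation spaces are countable to avoid questions of measurability. No bound depends on their size.

### 2.1 Rich-Observation POMDPs

There are $M\ge2$ latent states per level, a set $\mathcal A$ of $K\ge2$ actions, a horizon $H$ and a context space $\mathcal X$. An *emission system* is a map $q:[M]\to\Delta(\mathcal X)$. For $b\in\Delta([M])$, put $qb=\sum_s b(s)\,q(\cdot\mid s)$. The learner's prior knowledge is a nonempty, possibly infinite family $\mathcal Q$ of emission systems.

A *$\mathcal Q$-POMDP* starts from a random state $s_1$. At step $h\in[H]$:

1. The agent sees $x_h\sim q_h(\cdot\mid s_h)$, where $q_h\in\mathcal Q$.
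2. It chooses $a_h$ and receives a reward bit $r_h$, whose law depends on $(h,s_h,x_h,a_h)$.
3. The state moves to $s_{h+1}\sim p_h(\cdot\mid s_h,a_h)$.

All these laws are unknown and states are never observed. The initial law, transitions and reward laws are unrestricted.

### 2.2 Solution Concept: Uniform Policy Evaluation

A *policy* maps everything observed so far to a distribution over actions. The *return* $R$ is a known function of the observed trajectory with values in $[0,1]$. One example is $R=\frac1H\sum_h r_h$, for which rewards in $[0,1]$ reduce to bits by randomized rounding. Policies and returns are defined on all sequences, including those the environment cannot produce. Let $V(\pi,R)=\mathbb E^\pi[R]$.

**Definition 2.1.** An *$\epsilon$-evaluation* of a finite policy class $\Pi$ is a map $\widehat V$ with $|\widehat V(\pi)-V(\pi,R)|\le\epsilon$ for all $\pi\in\Pi$.

A maximizer of $\widehat V$ is within $2\epsilon$ of the best policy in $\Pi$. We assume nothing else about $\Pi$. The learner interacts through ordinary episodes and cannot reset to an intermediate state.

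## 3 Testing Approach

### 3.1 Testing Complexity

**Definition 3.1.** An *$n$-sample tester* for $\mathcal Q$ is a map $\mathsf T:\mathcal X^n\times\mathcal X^n\to[0,1]$ with the following property. For all $q\in\mathcal Q$ and $b,b'\in\Delta([M])$, when the input is drawn from $(qb)^n\otimes(qb')^n$,

- $\mathbb E\,\mathsf T\le1/3$ if $b=b'$;
- $\mathbb E\,\mathsf T\ge2/3$ if $b$ and $b'$ have disjoint supports.

The *testing complexity* $N(\mathcal Q)$ is the least such $n$, or $\infty$ if no tester exists.

This definition involves no actions, rewards or dynamics. Our main result is that it nevertheless governs the sample complexity of RL.

**Theorem 3.1.** *Let $\mathcal Q$ be any family of emission systems, and let $N=N(\mathcal Q)$.*

*(a) For every finite $\Pi$, every $R$ and all $\epsilon,\delta\in(0,1)$, there is an algorithm that, in every $\mathcal Q$-POMDP, outputs an $\epsilon$-evaluation of $\Pi$ with probability at least $1-\delta$ using*
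$$\mathrm{poly}\big(M,\,K,\,H,\,\min\{N,K^H\},\,1/\epsilon,\,\log|\Pi|,\,\log(1/\delta)\big)$$
*episodes. The polynomial does not depend on $\mathcal Q$.*

*(b) Let $\Pi$ consist of the $K^H$ fixed action sequences, and let $R=r_H$. Suppose that in every $\mathcal Q$-POMDP in which some member of $\Pi$ has value $1$, an algorithm outputs a policy of value at least $1/2$ with probability at least $2/3$. Then its episode budget is at least*
$$\min\Big\{\frac{N}{192H^2},\ \frac{K^H}{8}\Big\}-1 .$$

### 3.2 Predictions and Weak Tests

We prove part (a) through a more general model. A *controlled process* produces $o_1,a_1,\dots,o_H,a_H$, where the law of $o_h\in\mathcal O$ may depend arbitrarily on the *history* $\tau_{h-1}=(o_1,a_1,\dots,o_{h-1},a_{h-1})$. A *future* at step $h$ is a sequence $\omega=(o_h,a_h,\dots,o_H,a_H)$. At step $H+1$ the only future is the empty one.

Let $\tau$ be a history that can occur. Its *prediction* $p_\tau(\omega)$ is the probability of seeing the observations of $\omega$ when the actions of $\omega$ are played after $\tau$. Let $\mathcal V_h$ be the span of the predictions at step $h$. The process has *rank at most $d$* if $\dim\mathcal V_h\le d$ for all $h$ (Jaeger, 2000; Littman et al., 2001). The spaces $\mathcal V_1$ and $\mathcal V_{H+1}$ are one-dimensional.

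The *shift* $(S_{o,a}v)(\omega')=v(o,a,\omega')$ maps $\mathcal V_h$ to $\mathcal V_{h+1}$, because $S_{o,a}p_\tau=\mathbb P(o\mid\tau)\,p_{\tau oa}$. Define norms by $\|v\|=|v(\emptyset)|$ on $\mathcal V_{H+1}$ and
$$\|v\|=\sum_o\max_a\|S_{o,a}v\|\qquad(v\in\mathcal V_h,\ h\le H).\tag{1}$$
Thus $\|p_\tau\|=1$, and $\|p_\tau-p_{\tau'}\|$ is the largest $\ell_1$ distance that a common continuation policy can create between the two futures. Linear functionals carry the dual norm.

For a bounded function $\psi$ of the future at step $h$, put
$$\langle\psi,v\rangle=K^{-(H-h+1)}\sum_\omega\psi(\omega)v(\omega).$$
Then $\langle\psi,p_\tau\rangle$ is the mean of $\psi$ when uniformly random actions follow $\tau$. Also $|\langle\psi,v\rangle|\le\|\psi\|_\infty\|v\|$.

**Assumption 3.1 (Weak tests).** For some $\gamma\in(0,1]$ and each $2\le h\le H$, the learner has a finite set $\Psi_h$ of $[-1,1]$-valued functions of the future such that
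$$\max_{\psi\in\Psi_h}|\langle\psi,v\rangle|\ge\gamma\|v\|\qquad\text{for all }v\in\mathcal V_h .$$

We write $|\Psi|=\max_h|\Psi_h|$. The assumption concerns means only. No test needs to say anything reliable about an individual observation.

## 4 Algorithm for Weakly Testable Processes

The algorithm works with three kinds of objects.

**Predictors.** A *task* is a pair $(\pi,R')$ with $\pi\in\Pi$ and $R'\in\{R,1-R\}$. A *predictor* for this task is a sequence $F=(F_1,\dots,F_{H+1})$. Here $F_h(\tau,\omega)\in[-d/\gamma,d/\gamma]$ depends on a history of length $h-1$ and a future at step $h$. We require that $F_1$ is a constant, the *predicted value*, and that $F_{H+1}(\tau)=R'(\tau)$.

Let $\Lambda=2Kd/\gamma$. For $\omega=(o,a,\omega')$, the *residual* is
$$G_h(\tau,\omega)=\frac{F_h(\tau,\omega)-K\pi(a\mid\tau,o)\,F_{h+1}(\tau oa,\omega')}{\Lambda}\in[-1,1].$$
It defines a functional $g_h^\tau(v)=\langle G_h(\tau,\cdot),v\rangle$ of norm at most one, which satisfies
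$$\Lambda\, g_h^\tau(v)=\langle F_h(\tau,\cdot),v\rangle-\sum_{o,a}\pi(a\mid\tau,o)\,\langle F_{h+1}(\tau oa,\cdot),S_{o,a}v\rangle .\tag{2}$$
Taking $v=p_\tau$ and telescoping gives
$$F_1-V(\pi,R')=\Lambda\sum_{h=1}^H\mathbb E^\pi\big[g_h^{\tau_{h-1}}(p_{\tau_{h-1}})\big].\tag{3}$$
The history appears twice in (3): as the memory of the policy and as the state of the environment. The algorithm varies these two roles separately.

**Probes.** A *probe* at step $h$ consists of a policy $\pi'$ and a weight $w(\tau_{h-1})\in[-1,1]$. We identify it with the unknown vector
$$v=\mathbb E^{\pi'}[w(\tau_{h-1})\,p_{\tau_{h-1}}]\in\mathcal V_h,\qquad\|v\|\le1.$$
A *$(\pi',h)$-episode* follows $\pi'$ for $h-1$ steps and then acts uniformly. It yields a history $\tau'$ and a future $\omega$. For any sequence $\tau$, the product $w(\tau')G_h(\tau,\omega)$ has mean $g_h^\tau(v)$. We write $\hat g_h^\tau(v)$ for its empirical average.

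**Sketches.** In round $t$ the algorithm holds policies $\pi_0,\dots,\pi_{t-1}$. Let $\nu_h$ be the law of $o_h$ under their uniform mixture. A *block* is an array $(o_{h,l})_{h\in[H],\,l\in[k]}$ of independent draws $o_{h,l}\sim\nu_h$, each from its own episode.

A *sketch* on a block is a choice of matrices $A_{h,l,a}\in\mathbb R^{d\times d}$ with entries in a fixed finite grid. Given a task, it defines $\alpha_{H+1}(\tau)=(R'(\tau),0,\dots,0)$ and
$$\alpha_h(\tau)=\frac1k\sum_{l=1}^k\sum_a\pi(a\mid\tau,o_{h,l})\,A_{h,l,a}\,\alpha_{h+1}(\tau\,o_{h,l}\,a).\tag{4}$$

Given $n_s$ blocks, we form a finite class $\mathcal F$ of predictors. A member is specified by a task, one sketch on each block, and tests $\psi_{h,1},\dots,\psi_{h,d}\in\Psi_h$ for $2\le h\le H$. Let $\bar\alpha_h(\tau)$ be the coordinatewise median of the $n_s$ vectors (4), clipped to $[-1/\gamma,1/\gamma]$. The predictor is
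$$F_1=\bar\alpha_{1,1}(\emptyset),\qquad F_h(\tau,\omega)=\sum_{j=1}^d\bar\alpha_{h,j}(\tau)\,\psi_{h,j}(\omega)\quad(2\le h\le H).$$

---

**Algorithm 1: SPLICE** (parameters in Appendix B.1)

Let $\pi_0$ be the uniform policy. Start with no probes. For $t=1,\dots,T$:

1. Draw $n_s$ fresh blocks and form $\mathcal F$.
2. Draw $n_z$ further blocks. Let $\mathcal Z_h$ contain all histories of length $h-1$, with arbitrary actions, whose $i$th observation occurs at step $i$ of one of these blocks for each $i$.
3. For each $1\le i<t$ and each $h$, collect $n_e$ fresh $(\pi_i,h)$-episodes.
4. Call $F\in\mathcal F$ *feasible* if $|\hat g_h^\tau(v)|\le3\lambda$ for all $h$, all $\tau\in\mathcal Z_h$ and all probes $v$ at step $h$. Let $L(\pi,R')$ be the least predicted value of a feasible predictor for $(\pi,R')$.
5. If $L(\pi,R)+L(\pi,1-R)\ge1-\epsilon/2$ for all $\pi\in\Pi$, **return** $\widehat V=L(\cdot,R)$ and the list $\pi_0,\dots,\pi_{t-1}$.
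6. Otherwise let $\pi_t$ violate this inequality. For each $h$, collect $n_f$ fresh $(\pi_t,h)$-episodes. For each resulting future $\omega$ and each of the two minimizing predictors, add the probe with policy $\pi_t$ and weight $G_h(\cdot,\omega)$.

If some task has no feasible predictor, or no round returns, output $\widehat V=0$ and an empty list.

---

The analysis uses sets $C_h\subseteq\mathcal O$ of observations that are well covered at the start of a round, defined in (5) below. An episode *exits* if $o_h\notin C_h$ for some $h$.

**Claim 4.1.** *In each round, conditionally on the past, the following hold with probability at least $1-\delta/T$.*

- *Completeness: every task has a feasible predictor with $F_1\le\mathbb E^\pi[R'\,\mathbf 1\{\text{no exit}\}]+\lambda$.*
- *Soundness: for every feasible predictor, with policy $\pi$, and every $h$,*
$$\mathbb P^\pi\big(\text{no exit, and }|g_h^{\tau_{h-1}}(v)|>4\lambda\text{ for some existing probe }v\big)\le\beta .$$
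- *Progress: if step 6 is reached and $\mathbb P^{\pi_t}(\text{exit})\le\beta$, then for some $h$ there is a functional $g$ on $\mathcal V_h$ with $\|g\|\le1$, such that $|g|\le4\lambda$ on all earlier probes and $|g|\ge8d\lambda$ on a new probe.*

The three parts correspond to three ideas.

**(1) Building a class** (step 1). Importance sampling turns the shift operators into matrices attached to the observations of a block. By (1), the resulting errors accumulate only linearly in $H$. So some sketch is accurate, although the learner cannot tell which one.

**(2) Checking spliced histories** (steps 2–4). We cannot afford to run every $\pi\in\Pi$ to see which memories it produces. However, $\mathcal Z_h$ contains exponentially many histories. It meets any fixed set that a policy reaches with noticeable probability without exiting.

**(3) Finding probes** (step 6). Each term of (3) is the trace of an operator on $\mathcal V_h$. A large trace forces a large eigenvalue, and then the residual itself is a weight that exposes a new direction.

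**Theorem 4.1 (Sample complexity of Algorithm 1).** *Suppose the process has rank at most $d$ and Assumption 3.1 holds. Algorithm 1 uses*
$$\mathrm{poly}\big(d,\,K,\,H,\,1/\gamma,\,1/\epsilon,\,\log|\Pi|,\,\log|\Psi|,\,\log(1/\delta)\big)$$
*episodes. With probability at least $1-\delta$, it returns an $\epsilon$-evaluation of $\Pi$ and a policy cover: for all $\pi\in\Pi$, $h\in[H]$ and $E\subseteq\mathcal O$,*
$$\mathbb P^\pi(o_h\in E)\le\kappa\sum_i\mathbb P^{\pi_i}(o_h\in E)+\epsilon,$$
*where $\kappa=\mathrm{poly}(d,K,H,1/\gamma,1/\epsilon)$.*

### 4.1 From a Tester to Weak Tests

A $\mathcal Q$-POMDP is a controlled process with $H+1$ steps and observations $o_h=(r_{h-1},x_h)$. Here $r_0=0$ and $x_{H+1}$ is a fixed dummy context.

To obtain tests from an $N$-sample tester, fix all of its arguments except one in the second sample, using contexts already seen at level $h$. We call the resulting function of one context a *slice*. Slices are informative only about states that have been visited often, so we run SPLICE repeatedly as the supply of contexts grows. The symbol $\bot$ below never occurs in real data, and slices are defined to vanish on it.

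---

**Algorithm 2: SPLICE with a two-sample tester**

Repeat the following *run* $Z$ times:

1. Let $\Psi_h$ contain the functions $\mathbf 1\{r_{h-1}=\rho\}\,\varphi(x_h)$, where $\rho\in\{0,1\}$ and $\varphi$ is a slice, $\mathbf 1\{x=\bot\}$ or $\mathbf 1\{x\ne\bot\}$.
2. Call Algorithm 1 with horizon $H+1$, $d=2M+2$, $\gamma=1/(100N)$, accuracy $\epsilon/3$ and failure probability $1/20$.
3. Execute each policy in the returned list $\lceil9\kappa/\epsilon\rceil$ times.

For each $\pi$, output the median of its $Z$ estimates.

---

Appendix C sh	ows that this algorithm proves Theorem 3.1(a).

## 5 Examples

**Weak decoders.** Let $\Phi$ be a finite class of maps $\mathcal X\to[M]$. A *$\Phi$-controller* fixes one $\phi_h\in\Phi$ per level. It then acts as an arbitrary function of the decoded contexts, actions and rewards so far.

**Corollary 5.1.** *Suppose that at each level some $\phi\in\Phi$ satisfies $\mathbb P(\phi(x_h)=s\mid s_h=s)\ge(1+\gamma)/2$ for all $s$. Let $R$ depend only on the rewards. Then $\mathrm{poly}(M,K,H,1/\gamma,1/\epsilon,\log|\Phi|,\log(1/\delta))$ episodes suffice to find, with probability $1-\delta$, a policy within $\epsilon$ of the best $\Phi$-controller.*

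The case $\gamma=1$ is the block MDP with a realizable decoder class. The proof is in Appendix E.

**Overlapping emissions.** Suppose a known feature map into a Hilbert space has second moment at most one under every state. Suppose also that mixtures with disjoint supports have feature means at least $\gamma$ apart. Comparing empirical means and applying Chebyshev's inequality gives $N=O(\gamma^{-2})$, in any dimension.

After rescaling and unbiased rounding, this covers the Lock-Gaussian environment of Du et al. at every noise level $\sigma$, with cost polynomial in $1+\sigma$. They studied that environment only experimentally, because it violates block structure.

**Realizable models.** Let a finite class $\Theta$ of rank-$d$ processes contain the truth. Suppose uniform actions are revealing, in the sense that $\|v\|_u:=\sup_{\|\psi\|_\infty\le1}\langle\psi,v\rangle\ge\gamma\|v\|$ on each $\mathcal V_h$. For every candidate model, take a $1/4$-net of its $\|\cdot\|_u$ unit sphere and use the signs of the net vectors as tests.

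Assumption 3.1 then holds with constant $3\gamma/4$ and $|\Psi|\le9^d|\Theta|$. Taking $\Pi$ to be the candidates' optimal policies, Theorem 4.1 recovers the polynomial learnability of such classes.

**Scope.** Theorem 3.1 is worst-case over the latent dynamics, and particular dynamics can be easier. It also assumes that emission noise is independent over time. Temporally correlated distractors (Efroni et al., 2022) can make the rank large and are not covered.

## A Comparison with Related Frameworks

The closest work is that of Uehara et al. (2022). Our predictors are versions of their value link functions, and (3) is the corresponding telescoping identity. They assume a realizable class of link functions and treat policies with bounded memory, with bounds that grow exponentially in the memory length. Their approach already handles memoryless policies when a suitable finite class of tests is given. What is new here is unrestricted memory, the construction of the class from data, and the equivalence with testing.

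Zhang and Jiang (2025) prove that off-policy evaluation of history-dependent policies is hard for algorithms that query the policy only on histories in the data. SPLICE queries it on spliced histories. Golowich et al. (2022) and Guo et al. (2023) address computation in observable POMDPs, with quasi-polynomial sample bounds. They assume a finite observation space and a realizable model class, respectively. Rohatgi and Foster (2025) characterize the computational oracle needed for block MDPs with a realizable decoder, while we characterize the statistical knowledge needed without one.

For learners given only a policy class, Jia et al. (2023) restrict the class, and Krishnamurthy et al. (2025) and Li (2026) study stronger access to the environment. We allow any finite class and ordinary episodes, and we vary what is known about emissions.

Testing whether two states coincide has been used under deterministic or nearly deterministic dynamics (Krishnamurthy et al., 2016; Efroni et al., 2022). It has also been used when repeated emissions from one state are available (Guo et al., 2024). In our setting, the learner may never be able to isolate a state.

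Several ingredients are borrowed:

- The elimination loop follows Jiang et al. (2017), and discriminator classes appear in Sun et al. (2019).
- Evaluating many policies on one tree of samples goes back to Kearns et al. (1999).
- The test basis is a barycentric spanner (Awerbuch and Kleinberg, 2008).
- The count of exits is a coverability argument (Xie et al., 2023).
- Appendix C uses the known-state argument of Kearns and Singh (2002) and the hybrid argument from cryptography.
- Appendix D combines the classical duality for composite testing, due to Kraft and Le Cam, with the combination lock of Krishnamurthy et al. (2016).

## B Proof of Theorem 4.1 and Claim 4.1

### B.1 Parameters

Set
$$\beta=\frac18\Big(\frac{\epsilon}{4Hd\Lambda}\Big)^3,\qquad\lambda=\frac{\beta}{4d},\qquad\kappa=\frac d\lambda,\qquad T=\Big\lceil\frac{2dH}{\beta}+dH\log_2\frac d\lambda\Big\rceil+1,$$
$$k=\Big\lceil\frac{32Hd^2\kappa T}{\gamma^2\lambda^2}\Big\rceil,\qquad W=\frac{\kappa T}{\gamma},\qquad\eta=\frac{\lambda}{2dH(dW)^H},\qquad\delta'=\frac{\delta}{4T}.$$
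The grid for sketches is $\eta\mathbb Z\cap[-W,W]$, and $n_f=\lceil\beta^{-1}\log(1/\delta')\rceil$. Define
$$\bar F=2|\Pi|\,|\Psi|^{dH}(2W/\eta+1)^{n_sHkKd^2},\qquad\bar N=(H+1)\big(K(n_zk+Tn_e)\big)^H .$$
Then $|\mathcal F|\le\bar F$, and step 4 evaluates predictors on at most $\bar N$ histories. Choose $n_z$, $n_e$ and an odd $n_s$ such that
$$n_s\ge8\log\frac{2|\Pi|d\bar N}{\delta'},\qquad n_z\ge\log_2\frac{H\bar F}{\delta'},\qquad n_e\ge\frac2{\lambda^2}\log\frac{8Tn_f\bar F\bar N}{\delta'}.$$

Up to polynomial factors, $\log\bar F$ is linear in $n_s$, and $\log\bar N$ is logarithmic in $n_z+n_e$. So $n_s=Y$ and $n_z=n_e=Y^2$ satisfy these conditions for a sufficiently large odd $Y$ of polynomial size. A round uses at most $(n_s+n_z)Hk+THn_e+Hn_f$ episodes, which proves the stated episode bound.

### B.2 The Ideal Predictor

Auerbach's lemma states that every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. Fix such a basis $(e_j)$ of $\mathcal V_h$, and put
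$$\mu_h(o)=\sum_j\max_a\|S_{o,a}e_j\|.$$
By (1), $\sum_o\mu_h(o)\le d$. Expanding $v$ in the basis gives $\|S_{o,a}v\|\le\mu_h(o)\|v\|$. In particular, $\mathbb P^\pi(o_h=o)\le\mu_h(o)$ for every policy.

**Lemma B.1 (Test basis).** *For $2\le h\le H$, the dual of $\mathcal V_h$ has a basis of functionals $\langle\psi_{h,j},\cdot\rangle$ with $\psi_{h,j}\in\Psi_h$, in which every $f$ has coordinates of magnitude at most $\|f\|/\gamma$.*

*Proof.* Assumption 3.1 says that the support function of the dual unit ball is dominated by that of $\gamma^{-1}\mathrm{conv}(\pm\Psi_h)$. So the ball is contained in that set, and the tests span the dual space. Choose a basis of tests with the largest absolute determinant. By Cramer's rule, every test has coordinates in $[-1,1]$. The bound follows by convexity. $\square$

At steps $1$ and $H+1$ we use the constant test $1$, which has the same property. We pad coordinate vectors with zeros to length $d$.

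Fix a round $t$ and condition on the past. The covered sets are
$$C_h=\{o:\ 0<\mu_h(o)\le\kappa t\,\nu_h(o)\}.\tag{5}$$
Consequently,
$$\sum_{i<t}\mathbb P^{\pi_i}(o_h=o)\le\mu_h(o)/\kappa\qquad\text{for }o\notin C_h.\tag{6}$$

Given a policy $\pi$ and any return $R'$ with values in $[0,1]$, define functionals, for all sequences $\tau$, by
$$f_{H+1}^\tau(v)=R'(\tau)v(\emptyset),\qquad f_h^\tau(v)=\sum_{o\in C_h}\sum_a\pi(a\mid\tau,o)\,f_{h+1}^{\tau oa}(S_{o,a}v).$$
By (1) and induction, $\|f_h^\tau\|\le1$.

For a task, the *ideal predictor* $F^*$ is obtained by expanding each $f_h^\tau$ in the test basis. Thus $\langle F^*_h(\tau,\cdot),v\rangle=f_h^\tau(v)$ and $|F_h^*|\le d/\gamma$. Its predicted value is
$$F_1^*=\mathbb E^\pi[R'\,\mathbf 1\{\text{no exit}\}].$$

An existing probe $v$ with policy $\pi_i$ satisfies $\|S_{o,a}v\|\le\mathbb P^{\pi_i}(o_h=o)$. When (2) is applied to $F^*$, the terms with $o\in C_h$ cancel. So (6) gives, for every $\tau$,
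$$|g_h^{*\tau}(v)|\le\sum_{o\notin C_h}\max_a\|S_{o,a}v\|\le d/\kappa=\lambda.\tag{7}$$

### B.3 Resampling

Given one block, put $\tilde f_{H+1}^\tau=f_{H+1}^\tau$ and
$$\tilde f_h^\tau(v)=\frac1k\sum_{l=1}^k\frac{\mathbf 1\{o_{h,l}\in C_h\}}{\nu_h(o_{h,l})}\sum_a\pi(a\mid\tau,o_{h,l})\,\tilde f_{h+1}^{\tau o_{h,l}a}(S_{o_{h,l},a}v).\tag{8}$$

**Lemma B.2.** *For fixed $\pi,R',h,\tau$ and $v$,*
$$\mathbb E\,\tilde f_h^\tau(v)=f_h^\tau(v),\qquad\operatorname{Var}\tilde f_h^\tau(v)\le\frac{2H\kappa T}{k}\,\|v\|^2.$$

*Proof.* Condition on the rows of the block after row $h$. Then (8) is an average of $k$ i.i.d. terms with mean
$$U=\sum_{o\in C_h}\sum_a\pi(a\mid\tau,o)\,\tilde f_{h+1}^{\tau oa}(S_{o,a}v).$$
Unbiasedness follows by backward induction.

Let $\sigma_h^2$ be the supremum of $\operatorname{Var}\tilde f_h^\tau(v)$ over $\tau$ and $\|v\|\le1$, so $\sigma_{H+1}=0$. Take $\|v\|\le1$. By Minkowski's inequality and (1),
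$$\sqrt{\operatorname{Var}U}\le\sigma_{h+1}\sum_o\max_a\|S_{o,a}v\|\le\sigma_{h+1}.$$
By Jensen's inequality over $a$, the expected conditional variance is at most
$$\frac{1+\sigma_{h+1}^2}{k}\sum_{o\in C_h}\frac{\max_a\|S_{o,a}v\|^2}{\nu_h(o)}\le\frac{\kappa T}{k}(1+\sigma_{h+1}^2).$$
The last step uses (1) and the bound $\|S_{o,a}v\|\le\mu_h(o)\le\kappa T\nu_h(o)$ on $C_h$.

The law of total variance now gives $1+\sigma_h^2\le(1+\kappa T/k)(1+\sigma_{h+1}^2)$. Since $k\ge H\kappa T$, we conclude that $\sigma_h^2\le e^{H\kappa T/k}-1\le2H\kappa T/k$. $\square$

### B.4 Proof of Claim 4.1

We exclude four events, each of probability at most $\delta'$.

**Concentration.** Condition on the blocks of steps 1 and 2. There are at most $2\bar F$ predictors, counting the ideal ones. There are at most $\bar N$ histories and at most $2Tn_f$ probes per step. Hoeffding's inequality and the choice of $n_e$ show that, with probability at least $1-\delta'$,
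$$|\hat g_h^\tau(v)-g_h^\tau(v)|\le\lambda\tag{9}$$
for all these predictors, all $h$, all $\tau\in\mathcal Z_h$ and all existing probes $v$.

**Establishing completeness.** Condition on the data of steps 2 and 3. This fixes the histories on which step 4 evaluates predictors, and the blocks of step 1 are independent of them.

On each such block, let $A_{h,l,a}$ represent the map
$$f\longmapsto\frac{\mathbf 1\{o_{h,l}\in C_h\}}{\nu_h(o_{h,l})}\;f\circ S_{o_{h,l},a}$$
in the test bases. This map has norm at most $\kappa T$, so by Lemma B.1 the entries lie in $[-W,W]$. With these matrices, recursion (4) computes the coordinates of $\tilde f_h^\tau$.

By Lemma B.1, each coordinate is evaluation at a fixed vector of norm at most $1/\gamma$. Lemma B.2 and Chebyshev's inequality therefore show that a given coordinate differs from that of $f_h^\tau$ by more than $\lambda/(2d)$ with probability at most
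$$\frac{2H\kappa T}{k\gamma^2}\cdot\frac{4d^2}{\lambda^2}\le\frac14 .$$

Round the entries toward zero onto the grid. Before and after rounding, $\|\alpha_h\|_\infty\le(dW)^{H+1-h}$. So the largest rounding error $\xi_h$ at step $h$ satisfies
$$\xi_h\le dW\xi_{h+1}+d\eta(dW)^{H-h},\qquad\xi_{H+1}=0.$$
Hence $\xi_h\le H\eta(dW)^H=\lambda/(2d)$.

By Hoeffding's inequality, the median over the $n_s$ blocks is within $\lambda/d$ of the ideal coordinate, except with probability $e^{-n_s/8}$. Clipping cannot increase this error. Take a union bound over tasks, coordinates and histories. With probability at least $1-\delta'$, every task has some $F\in\mathcal F$ with $|F_h-F_h^*|\le\lambda$ wherever step 4 evaluates it, including $F_1$.

The residuals of $F$ and $F^*$ then differ by at most $(1+K)\lambda/\Lambda\le\lambda$ on the data. By (7) and (9), the empirical residuals of $F^*$ are at most $2\lambda$. So $F$ is feasible, and $F_1\le F_1^*+\lambda$.

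**Establishing soundness.** Condition on step 1. For $F\in\mathcal F$ with policy $\pi$, and for $h\in[H]$, let
$$\mathcal B=\{\tau:\ |g_h^\tau(v)|>4\lambda\text{ for some existing probe }v\}.$$
This set does not depend on the blocks of step 2. Suppose that $\mathbb P^\pi(\tau_{h-1}\in\mathcal B,\text{ no exit})>\beta$.

Apply Lemma B.2 with the return $\mathbf 1\{\tau_{h-1}\in\mathcal B\}$. The variable $\tilde f_1^\emptyset(p_\emptyset)$ has mean greater than $\beta$. It is a linear combination of returns of trajectories spliced from one block. Hence it vanishes if no history spliced from that block lies in $\mathcal B$. By Chebyshev's inequality, this happens with probability at most $2H\kappa T/(k\beta^2)\le1/2$.

So $\mathcal Z_h$ misses $\mathcal B$ with probability at most $2^{-n_z}$. With probability at least $1-\delta'$, it therefore meets every such set, for all $F$ and $h$. On the other hand, (9) implies that $\mathcal Z_h\cap\mathcal B=\emptyset$ whenever $F$ is feasible. This proves soundness.

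**Establishing progress.** Suppose step 6 is reached, and write $\pi=\pi_t$. Since $V(\pi,R)+V(\pi,1-R)=1$, one of the two minimizing predictors underestimates its value by more than $\epsilon/4$. By (3), there is a step $h$ at which this predictor satisfies
$$\big|\mathbb E_\tau[g^\tau(p_\tau)]\big|\ge\frac{\epsilon}{4H\Lambda}.$$
Here we drop the index $h$, and $\tau,\tau',\tau''$ denote independent histories of length $h-1$ generated by $\pi$.

Define a linear operator on $\mathcal V_h$ by
$$\Gamma v=\mathbb E_\tau[g^\tau(v)\,p_\tau].$$
Its trace is $\mathbb E_\tau[g^\tau(p_\tau)]$. So it has a complex eigenvalue of modulus at least $\epsilon/(4Hd\Lambda)$. An operator norm is at least the spectral radius, so $\|\Gamma^3\|\ge8\beta$.

For a future $\omega$, let $v_\omega=\mathbb E_\tau[G(\tau,\omega)\,p_\tau]$. This is the probe that step 6 creates from $\omega$. If $\omega$ is generated by uniform actions after $\tau''$, then $\mathbb E[v_\omega\mid\tau'']=\Gamma p_{\tau''}$. Also $\Gamma^2v=\mathbb E_{\tau''}[g^{\tau''}(v)\,\Gamma p_{\tau''}]$. For $\|v\|\le1$, it follows that
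$$\|\Gamma^3v\|\le\mathbb E_{\tau'}\big|g^{\tau'}(\Gamma^2v)\big|\le\mathbb E_{\tau',\tau''}\big|g^{\tau'}(\Gamma p_{\tau''})\big|\le\mathbb E_\omega\,\mathbb E_{\tau'}\big|g^{\tau'}(v_\omega)\big| .$$

Thus $\mathbb E_{\tau'}|g^{\tau'}(v_\omega)|$ is a $[0,1]$-valued function of $\omega$ with mean at least $8\beta$. It is at least $4\beta$ with probability at least $4\beta$. Except with probability $\delta'$, one of the $n_f$ fresh futures has this property. Fix that future.

If $\mathbb P^\pi(\text{exit})\le\beta$, soundness gives $\mathbb P(\tau'\in\mathcal B)\le2\beta$. Some $\tau'\notin\mathcal B$ therefore satisfies $|g^{\tau'}(v_\omega)|\ge2\beta=8d\lambda$. The functional $g=g^{\tau'}$ has the required properties. $\square$

### B.5 Proof of Theorem 4.1

With probability at least $1-\delta$, Claim 4.1 holds in every round. We work on this event and count the rounds that reach step 6.

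**Rounds with exit probability above $\beta$.** Fix $h$ and $o$, and consider
$$\min\Big\{\sum_{i<t}\mathbb P^{\pi_i}(o_h=o),\ \frac{2\mu_h(o)}{\kappa}\Big\}.$$
This quantity is nondecreasing in $t$. If $o\notin C_h$ in round $t$, then by (6) it increases by at least
$$\min\{\mathbb P^{\pi_t}(o_h=o),\ \mu_h(o)/\kappa\}\ge\mathbb P^{\pi_t}(o_h=o)/\kappa.$$
Summing over $t$, $o$ and $h$ gives $\sum_t\mathbb P^{\pi_t}(\text{exit})\le2dH$. So there are at most $2dH/\beta$ such rounds.

**The remaining rounds.** Each of these makes progress at some step $h$. Let $r=\dim\mathcal V_h$, and work in the Auerbach coordinates. Consider the existing probes together with the vectors $4\lambda e_1,\dots,4\lambda e_r$. Let $D_h$ be the largest absolute determinant of $r$ of them. Then $(4\lambda)^r\le D_h\le r!\le d^r$.

The functional $g$ from the claim has magnitude at most $4\lambda$ on a basis attaining $D_h$, and at least $8d\lambda$ on a new probe. Hence that probe has a coefficient of magnitude at least $2$ in this basis. Exchanging the corresponding vector at least doubles $D_h$. This can happen at most $d\log_2(d/\lambda)$ times for each $h$.

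The two counts sum to less than $T$, so the algorithm returns.

**Correctness.** Completeness gives $L(\pi,R')\le V(\pi,R')+\lambda$ for both choices of $R'$. Together with the stopping rule, this yields
$$L(\pi,R)-\lambda\le V(\pi,R)\le1-L(\pi,1-R)+\lambda\le L(\pi,R)+\epsilon/2+\lambda.$$
So $\widehat V$ is an $\epsilon$-evaluation.

Adding the two completeness bounds also gives $\mathbb P^\pi(\text{no exit})\ge1-\epsilon/2-2\lambda\ge1-\epsilon$. For $o\in C_h$, we have $\mathbb P^\pi(o_h=o)\le\mu_h(o)\le\kappa\sum_{i<t}\mathbb P^{\pi_i}(o_h=o)$. These two facts give the cover property. $\square$

## C Proof of Theorem 3.1(a)

Suppose first that $N>K^H$. Play uniformly and use importance sampling. The weights are at most $K^H$ and have mean one. By Bernstein's inequality, $O(K^H\epsilon^{-2}\log(2|\Pi|/\delta))$ episodes suffice.

Otherwise use Algorithm 2 with
$$D=12NM,\qquad\ell=\Big\lceil6N\log\frac{2H(D+1)^{2M}}{\delta}\Big\rceil,\qquad m=2N\ell,$$
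and let $Z$ be the least odd integer exceeding $10mMH+50\log(2/\delta)$.

If the total number of episodes is at most $P$, then $|\Psi|\le2(NP^{2N-1}+2)$ in every run. We give this bound to Algorithm 1. The length of a run is then polynomial in the problem parameters and $\log P$. Hence some $P$ of polynomial size exceeds the total length of all runs.

Call a state at level $h$ *known* in a run if it was visited at least $m$ times before that run. The algorithm does not need to identify these states.

**Lemma C.1.** *With probability at least $1-\delta/2$, the following holds in every run and at every level $h\le H$. If $b$ and $b'$ have disjoint supports consisting of known states, then some available slice $\varphi$ satisfies*
$$\mathbb E_{q_hb'}\varphi-\mathbb E_{q_hb}\varphi\ge\frac1{12N}.$$

*Proof.* Generate in advance an i.i.d. list of contexts for each level and state. Successive visits read successive entries.

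Fix $h$ and a pair $b,b'$ with disjoint supports. Start with all $2N$ arguments of $\mathsf T$ drawn from $q_hb$. Switch the arguments in the second sample to $q_hb'$, one at a time. The mean of $\mathsf T$ rises by at least $1/3$ in total, so some switch raises it by at least $1/(3N)$.

Draw the other $2N-1$ arguments from their laws at that switch. The resulting slice has a gap $\mathbb E_{q_hb'}\varphi-\mathbb E_{q_hb}\varphi$ that is at most $1$ and has mean at least $1/(3N)$. So the gap is at least $1/(6N)$ with probability at least $1/(6N)$.

We can simulate $\ell$ independent trials of this experiment by drawing state labels and reading new entries from the lists. This uses only the first $m$ entries of the states in the two supports. The probability that every trial fails is at most $e^{-\ell/(6N)}$. Take a union bound over $h$ and the at most $(D+1)^{2M}$ pairs whose entries are multiples of $1/D$. Outside an event of probability $\delta/2$, each such pair has a successful slice. That slice is available once the states in the two supports are known.

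Any distribution can be rounded to this grid, without enlarging its support, at an $\ell_1$ cost of at most $M/D$. Slices take values in $[0,1]$, so rounding both distributions changes a gap by at most $M/D=1/(12N)$. $\square$

Call a run *valid* if the conclusion of Lemma C.1 holds at its start. Condition on everything before a valid run, including the latent states.

**A modified environment.** Redirect every entry into an unknown state to an absorbing sink, which emits $\bot$ and gives zero reward. Extend $\Pi$ and $R$ arbitrarily to sequences containing $\bot$. The future from step $h$ depends on the past only through $(r_{h-1},s_h)$. Hence the modified process has rank at most $2M+2$.

We check Assumption 3.1. Every $v\in\mathcal V_h$ is a combination of the future laws of the pairs $(r_{h-1},s_h)$. If $u(\rho,s)$ are its coefficients, then $\|v\|\le\|u\|_1$. Let $\theta=\max_{\psi\in\Psi_h}|\langle\psi,v\rangle|$, and fix $\rho$ and $h\le H$.

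The two indicator tests bound by $\theta$ the magnitudes of the sink's coefficient and of the sum $c$ of the known states' coefficients. If there is a known state, subtract $c$ from the coefficient of one of them. This leaves a zero-sum vector $u_0$ on the known states, on which each slice has magnitude at most $2\theta$.

Now $u_0=\frac12\|u_0\|_1(b'-b)$ for some $b,b'$ with disjoint supports, unless $u_0=0$. Validity gives $\|u_0\|_1\le48N\theta$. Therefore $\|u(\rho,\cdot)\|_1\le50N\theta$. Summing over $\rho$ gives $\|v\|\le100N\theta$. At step $H+1$ the observation consists of a reward bit and a dummy context or $\bot$, so the indicator tests alone suffice.

Thus Theorem 4.1 applies to the modified environment.

**Most runs are accurate.** Call a run *clean* if it visits no unknown state. Couple the real and modified runs so that they agree until the first such visit. With probability at least $19/20$, the modified run produces an $\epsilon/3$-evaluation and a cover. Given this event, there are two cases.

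- Every $\pi\in\Pi$ enters the sink with probability at most $2\epsilon/3$. Then real and modified values differ by at most $2\epsilon/3$, so the estimates are $\epsilon$-accurate for the real environment.
- Some $\pi\in\Pi$ enters the sink with probability above $2\epsilon/3$. The cover property gives $\sum_i\mathbb P^{\pi_i}(x_H=\bot)\ge\epsilon/(3\kappa)$. Step 3 then avoids the sink with probability at most $e^{-3}<1/20$.

So, given the past, a run is valid, clean and inaccurate with probability at most $1/10$. By the Azuma–Hoeffding inequality, there are at most $Z/5$ such runs, except with probability $e^{-Z/50}\le\delta/2$.

A run that is not clean increases a visit count that was below $m$. Hence at most $mMH\le Z/10$ runs are not clean. With probability at least $1-\delta$, all runs are valid and at least $7Z/10$ of them output $\epsilon$-evaluations. Their median is then an $\epsilon$-evaluation. $\square$

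## D Proof of Theorem 3.1(b)

Suppose an algorithm uses at most $n-1$ episodes, where $n<\min\{N/(192H^2),K^H/8\}$. Put $\zeta=1/(8H)$.

**Hard priors.** Let $\mathcal P_0$ be the set of finite mixtures of laws $(qb)^n\otimes(qb)^n$ with $q\in\mathcal Q$. Let $\mathcal P_1$ be the set of finite mixtures of laws $(qb)^n\otimes(qb')^n$ in which $b$ and $b'$ have disjoint supports.

The minimax theorem (Sion, 1958) allows the maximum and infimum to be exchanged for a payoff that is continuous and affine in each argument, over convex sets of which the maximizer's is compact. The maps $\mathsf T:\mathcal X^{2n}\to[0,1]$ form a compact convex set in the product topology. Therefore
$$\max_{\mathsf T}\ \inf_{P_0\in\mathcal P_0,\,P_1\in\mathcal P_1}\big(\mathbb E_{P_1}\mathsf T-\mathbb E_{P_0}\mathsf T\big)=\inf_{P_0,P_1}\mathrm{TV}(P_0,P_1).$$

Suppose this number were at least $\zeta$. Average the maximizing $\mathsf T$ over $3/\zeta^2=192H^2$ independent batches, and threshold in the middle of the gap. By Hoeffding's inequality, the error probability is at most $e^{-3/2}<1/3$. This would be a tester with $192H^2n<N$ samples, a contradiction.

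So there are $P_0$ and $P_1$ with $\mathrm{TV}(P_0,P_1)<\zeta$.

**The environment.** For each level, independently draw $(q_h,b_h,b_h')$ from the prior defining $P_1$. Draw a secret $a^*\in\mathcal A^H$ uniformly. Call the states in the support of $b_h$ *good*, and let $s_1\sim b_1$.

If $s_h$ is good and $a_h=a_h^*$, draw $s_{h+1}$ from $b_{h+1}$. Otherwise draw it from $b'_{h+1}$. All rewards are zero, except that $r_H=1$ when $s_H$ is good and $a_H=a_H^*$. Because the supports are disjoint, an episode is rewarded exactly when its action sequence is $a^*$. This is a $\mathcal Q$-POMDP in which a member of $\Pi$ has value one.

**Indistinguishability.** Run the algorithm, and then run its output policy for one more episode. This experiment can be simulated from two lists of $n$ contexts per level. It reads from the first list when the preceding actions of the episode match $a^*$, and from the second list otherwise. The pairs of lists are independent across levels and have law $P_1$.

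Replacing every pair by a draw from $P_0$ changes the law of the experiment by less than $H\zeta=1/8$. After this replacement, and conditionally on the mixture components, the two lists at each level are i.i.d. from the same law. The contexts then carry no information about $a^*$.

Until $a^*$ is first played, the new experiment can therefore be coupled to one that has no rewards and is independent of $a^*$. The secret is played in one of the $n$ episodes with probability at most $n/K^H<1/8$.

It follows that the output policy has expected value below $1/4$ in the random environment. The assumed guarantee would make this expected value at least $1/3$, a contradiction. $\square$

## E Proof of Corollary 5.1

Let $\mathcal Q$ contain all emission systems for which some $\phi\in\Phi$ has the stated accuracy. Suppose $b$ and $b'$ have disjoint supports, and let $U$ be the support of $b$. For an accurate $\phi$, the event $\phi(x)\in U$ has probability at least $(1+\gamma)/2$ under $qb$ and at most $(1-\gamma)/2$ under $qb'$.

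Test whether any of the $2^M|\Phi|$ events of this form has empirical frequencies that differ by more than $\gamma/2$. Hoeffding's inequality gives
$$N(\mathcal Q)=O\big((M+\log|\Phi|)/\gamma^2\big).$$

It remains to construct a small policy class. Fix decoders $\phi_1,\dots,\phi_H$. The environment seen through them is described by $O(HM^2K)$ probabilities. These specify the initial law, the transitions, the law of $\phi_h(x_h)$ given $s_h$, and the law of $r_h$ given $(s_h,\phi_h(x_h),a_h)$.

Take a net that approximates each of these laws within $\epsilon/(12H)$ in total variation. An episode involves $3H$ draws, so passing to the net changes the value of any controller by at most $\epsilon/4$. Let $\Pi$ contain one optimal controller for each net point and each sequence of decoders. Then
$$\log|\Pi|=O\big(H\log|\Phi|+HM^2K\log(MH/\epsilon)\big),$$
and some member of $\Pi$ is within $\epsilon/2$ of the best $\Phi$-controller. Apply Theorem 3.1(a) with accuracy $\epsilon/4$, and output a policy with the largest estimate. $\square$
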